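\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\em Proof.} }
\newcommand{\qedd}{\hfill$\square$\medskip}

\begin{document}
\title{A phase transition in the Barab\'asi model on the triangular lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Barab\'asi rule when the task list is the boundary of a cluster growing on the triangular lattice. With probability $p<1$ the most urgent task is executed, and otherwise a random one. On the line any such noise ends the critical transient. We prove that in the plane there are two phases. For $p>1/2$ the list grows linearly, the selected weights keep returning to the percolation threshold, and the tail of the waiting time lies between two power laws, whose exponents are both asymptotic to $1-p$ as $p\to1$. For $p\le(3-\sqrt5)/2\simeq0.382$ the list grows sublinearly and the tail decays faster than every power. The position of the transition between these two values is left open.
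\end{abstract}
\maketitle

Priority queues offer a simple explanation of the broad waiting time distributions seen in human activity. In the model of Barab\'asi \cite{B} the most urgent task of a list is executed with probability $p$, and a randomly chosen task with probability $1-p$. Selection of an extreme value is also the basic mechanism of many models of self-organized criticality. The model therefore raises a general question: does the criticality produced by extremal selection survive when a fixed fraction of the choices is random? In this paper we answer it for growth on a planar lattice. The critical behavior survives as long as fewer than half of the choices are random, and it is lost when the noise is strong enough.

For a list of fixed length any noise removes the heavy tail. The stationary state was found by V\'azquez \cite{V} for two tasks and studied by Anteneodo \cite{An} for longer lists, and its waiting times have an exponential cut-off for all $p<1$. Gabrielli and Caldarelli \cite{GC} solved the two-task model out of stationarity and found a power law transient at $p=1$ only. They identified this case with invasion percolation (IP) \cite{WW} on the line, and proposed to read $1-p$ as a temperature. In two dimensions, thermal versions of IP with other selection rules were found to lose their critical behavior at every positive temperature \cite{GCP,MVN}. The correspondence with queues was later extended to trees for $p=1$ \cite{GC2}, and IP without noise is well understood in the plane \cite{CCN,DSV,GPS}. We know of no earlier result on the Barab\'asi rule with $0<p<1$ on a planar lattice.

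Here we take the correspondence of \cite{GC} as the definition of the model. Each site $v$ of the triangular lattice, whose edges have unit length, is a task. The tasks have independent weights $x_v$, uniform on $[0,1]$, and a smaller weight means a more urgent task. The executed set starts from $A_0=\{0\}$. The list at time $t$ consists of the sites outside $A_t$ that are adjacent to it, and $L_t$ is its length. With probability $p$ the next step is a {\em priority step}, which adds to $A_t$ the listed task of least weight. With probability $\eps=1-p$ it is a {\em random step}, which adds a uniformly chosen listed task. Thus $p=1$ is IP and $p=0$ is Eden growth. We assume $0<p<1$ throughout. Number the tasks in order of entry into the list, breaking ties by a fixed rule, and let $\tau_i$ be the number of steps that task $i$ waits. Put
\[
\beta_-=(2p-1)_+\,,\qquad \beta_+=\min\{2,\ (p-\eps^2)_+/\eps\}\,.
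\]
Note that $\beta_+=0$ exactly when $p\le p_0=(3-\sqrt5)/2$.

\stat{Theorem 1.} {\em Almost surely
\begin{equation}\label{main}
\beta_-\le\liminf_{t\to\infty}L_t/t\le\limsup_{t\to\infty}L_t/t\le\beta_+\,.
\end{equation}
For each fixed $i$ the following hold as $\tau\to\infty$. If $p\le p_0$, then $\PP(\tau_i>\tau)$ decays faster than every power of $\tau$. If $p>1/2$, then
\begin{equation}\label{tail}
\tau^{-\eps/\beta_--o(1)}\le\PP(\tau_i>\tau)\le\tau^{-\eps/\beta_++o(1)}\,.
\end{equation}
Given $\gamma>0$, one may replace $\beta_+$ by $1+\gamma$ for all $p$ close enough to $1$.}

\medskip
The second result concerns the weights and the geometry. Let $V_t(h)$ be the number of sites within Euclidean distance $h$ of $A_t$.

\stat{Theorem 2.} {\em (i) If $p>1/2$, the weights executed by priority steps have upper limit $1/2$, the percolation threshold, almost surely. (ii) For every $p\in(0,1)$ and every fixed $h$, almost surely $\limsup_t V_t(h)/t\le1+2/\eps$.}

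\medskip
For a set with the dimension $91/48$ of critical percolation, the ratio in (ii) would grow like $h^{5/48}$. So for $1/2<p<1$ the dynamics still tunes itself to the threshold, although the cluster does not have the local geometry of a critical cluster.

The lower bounds in Theorem 1 follow from counting weights. The upper bounds are harder. The level up to which the list has been emptied is set by a global feedback, and we have no control on its fluctuations. Short visits near $1/2$ could in principle create thin branches that later feed a long list. We exclude this with two estimates. When the level is near $1/2$, there cannot be much unexplored area close to the cluster (Lemma 3). Moreover, whatever the history of the level, almost all later growth takes place in such an area (the Proposition).

We first fix the notation. Put $a=p/\eps$. Constants $C,c>0$ may depend on $p$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. A random error is $o(n)$ if, for every $\gamma>0$, w.o.p. its modulus is at most $\gamma n$ for all values in $[0,n]$ of its time indices. A site is {\em $u$-open} if $x_v\le u$. It is {\em discovered} if it is listed or executed. {\em State $m$} is the configuration after $m$ steps, and it has $D_m=m+1+L_m=V_m(1)$ discovered sites. A step discovers at most three sites, so $L_m\le2m+6$. Let $Q_m$ be the number of listed tasks of weight at most $1/2$.

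As is usual for Eden growth \cite{R}, we generate the random steps with a clock. Give the sites independent standard exponential {\em delays} $\eta_v$. A task is executed by a random step at clock time $\eta_v$ after its entry, unless it has been executed before. At clock time $0$, and after each random step, an independent number of priority steps is made instantly, equal to $k\ge0$ with probability $\eps p^k$. By lack of memory this reproduces the model. State $m$ has a clock time $T_m$, and $T_{m+1}-T_m=\zeta_m/L_m$. The $\zeta_m$ are independent, equal to $0$ with probability $p$ and standard exponential otherwise.

We begin with the count of weights, which extends the surface to volume computation of Chayes, Chayes and Newman \cite{CCN}. Weights are independent and uniform in order of discovery. Fix $y>1/2$. W.o.p. the annulus $n^{1/4}\le|z|\le2n^{1/4}$ contains a $y$-open circuit around the origin that is joined to infinity by a $y$-open path \cite{N}. The cluster meets this circuit within $C\sqrt n$ steps, and from then on the list always contains a $y$-open site. At most $3(y-1/2)n+o(n)$ discovered weights lie in $(1/2,y]$. Since $y$ is arbitrary, only $o(n)$ of the first $n$ steps are priority steps with weight above $1/2$. The Azuma--Hoeffding inequality now gives, for $m\le n$,
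\begin{equation}\label{bal}
Q_n-Q_m=\frac{D_n-D_m}2-p(n-m)-\eps\sum_{s=m}^{n-1}\frac{Q_s}{L_s}+o(n)\,.
\end{equation}
Taking $m=0$ we obtain $L_n\ge(2p-1)n-o(n)$, which is the lower bound in (\ref{main}).

For the lower bound in (\ref{tail}), let $p>1/2$ and consider the process in which task $i$ is ignored by both kinds of step. This process is independent of the weight and the delay of task $i$. The preceding argument applies to it, since the circuit and its path to infinity can be taken to avoid that task. Hence, almost surely, the supremum $x^*$ of the weights that it executes by priority is less than $1$, and its list has length at least $(2p-1-o(1))t$. By the strong law for the $\zeta_m$, its clock satisfies $T_t\le(\eps/\beta_-+o(1))\log t$. If task $i$ has weight above $x^*$ and delay above $T_t$, the two processes agree up to step $t$. Task $i$ enters by step $i$, so
\[
\PP(\tau_i>\tau)\ge\EE\big[(1-x^*)e^{-T_{\tau+i}}\big]\ge\tau^{-\eps/\beta_--o(1)}\,.
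\]

For the upper bounds we use near-critical percolation. For $j\ge1$ let $u_j=1/2-2^{-j}$, and let $r_j$ be the characteristic length at density $u_j$, increased to $100$ if it is smaller. Let $\pi_4(r)$ be the critical probability of four alternating arms to distance $r$. We need the following known facts \cite{N,GPS}.

(a) One has $r_j=2^{(4/3+o(1))j}$, $r_j\le r_{j+1}\le Cr_j$, and $c\le2^{-j}r_j^2\pi_4(r_j)\le C$.

(b) At density $u_j$, $j\ge2$, the Russo--Seymour--Welsh (RSW) bounds hold for open and closed paths up to scale $r_j$. Let $\pi(R)$ be the probability that a site, counted as open, is joined to distance $R$. Let $\pi(r,R)$ be the probability of an open crossing of the annulus with these radii. Up to scale $r_j$ one has $\pi(r)\pi(r,R)\le C\pi(R)$ and $\pi(R/2)\le C\pi(R)$. At density $1/2$ all this holds on every scale.

(c) At density $u_j$, an open path of diameter at least $Kr_j$ starts in a given square of side $r_j$ with probability at most $Ce^{-cK}$. The same holds for closed paths at density $1-u_j$.

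(d) Fix $M$ and $c$, and couple monotonically the densities $u_j$ and $u'\in[u_j,1/2+M2^{-j}]$. The probability of four disjoint alternating arms from a site to distance $cr_j$, two open at $u'$ and two closed at $u_j$, is at most $C\pi_4(r_j)$ (Proposition 1.3 of \cite{GPS}).

We also need one geometric fact. If $f(h)$ is the area of the $h$-neighborhood of a connected compact planar set, then $f(h)-\pi h^2$ is concave \cite{FM}. Apply this to the sites of $A_m$ together with the edges between them, at the radii $h/2+1$, $h-2$ and $H+1$. Comparing areas with numbers of sites gives
\begin{equation}\label{shell}
V_m(H)-V_m(h)\le C\,\frac Hh\,\big[V_m(h)-V_m(h/2)\big]+CH^2\,,\qquad20\le h\le H\,.
\end{equation}

Our first aim is to show that undiscovered sites near the cluster create work for the priority steps at a definite rate. This requires a bound on arms that avoid a given path.

\stat{Lemma 1.} {\em There is $\alpha>0$ such that, in the range of (b), the following holds. If a fixed path $\Gamma$ crosses the annulus of radii $r<R$, an open crossing that avoids $\Gamma$ has probability at most $C(r/R)^\alpha\pi(r,R)$.}

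\pf We may assume that $r$ exceeds a large constant. Take $q=\lfloor\log_8(R/r)\rfloor$ consecutive blocks, each made of three annuli of ratio $2$. In block $i$ fix a subpath of $\Gamma$ that crosses the middle annulus. Fix also a spiral corridor across that annulus which makes four turns, in the sense opposite to the winding of the subpath. Let $G_i$ be the event that the corridor is crossed by a closed path, and that the inner and outer annuli contain open circuits joined by an open path outside the corridor. By RSW, $\PP(G_i)\ge c$. The winding angles of disjoint crossings differ by at most one turn. So on $G_i$ no open crossing of the middle annulus avoids $\Gamma$.

For a set $J$ of blocks, remove their middle annuli. Let $E_J$ be the event that $G_i$ occurs for all $i\in J$ and that each remaining annulus has an open crossing avoiding $\Gamma$. The closed paths use sites on which the other conditions do not depend, and those conditions are increasing. By the Harris inequality, $\PP(E_J)\ge c^{|J|}\PP(E_\emptyset)$. The events $E_J$ are disjoint, and each implies an open crossing of the whole annulus. Hence $\pi(r,R)\ge(1+c)^q\,\PP(E_\emptyset)$. \qedd

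Let $F$ be a fixed set of sites, $w\notin F$, and $B(w,b)$ the disk of radius $b$ around $w$. Count $w$ as open, and let $K_w$ be its open cluster in $B(w,b)\setminus F$. Let $Y_w$ be the number of sites of $F$ adjacent to $K_w$; it increases with $b$. The constant $2$ in the next lemma is the inequality $\varphi_{p_c}(S)\ge1$ of Duminil-Copin and Tassion \cite{DCT}, whose last exit argument we follow.

\stat{Lemma 2.} {\em There are $M_0,c>0$ such that, given $\gamma>0$, the following holds for all large $j$. Let $F$ be connected with diameter above $2r_j$, and let $w\notin F$ be at distance $d\le r_j/M_0$ from $F$. At density $u_j$, with $b=r_j$,}
\[
\EE\,Y_w\ge\max\{2-\gamma,\ cd^\alpha\}\,.
\]

\pf Take percolation on the whole lattice, a radius $b\in(d,r_j]$, and $N\ge b+2$ in the range of (b). Suppose that $w$ is joined to distance $N$. If $K_w$ comes within distance $1$ of the boundary of $B(w,b)$, an open path avoids $F$ between the radii $d$ and $b-1$. By Lemma 1 and (b), this case has probability at most $C(d/b)^\alpha\pi(N)$. Otherwise all sites outside $K_w\cup F$ adjacent to $K_w$ are closed. The last site $y$ of the arm that is adjacent to $K_w$ then belongs to $F$. From $y$ onwards the arm uses sites that are not examined in finding $K_w$. Therefore
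\begin{equation}\label{dct}
\big[1-C(d/b)^\alpha\big]\pi(N)\le P^*\,\EE\,Y_w\,,
\end{equation}
where $P^*$ is any bound on the conditional probability, given $K_w$, that such a site $y$ is open and joined to the exterior of $B(w,N)$ by those sites.

Choose $N=2b=M_0d$, with $M_0$ so large that the bracket exceeds $1/2$. The set $K_w$ joins a neighbor of $y$ to $w$, and $|y-w|\ge d$. Lemma 1, centered at $y$, allows $P^*=Cd^{-\alpha}\pi(d)\le C'd^{-\alpha}\pi(N)$. So $\EE\,Y_w\ge cd^\alpha$.

It remains to treat bounded $d$. At density $1/2$ we may take $P^*=\pi(N-b-1)/2$. Since $\pi(N)\ge cN^{-C}$, the lower limit of $\pi(N-b-1)/\pi(N)$ as $N\to\infty$ is $1$. Thus (\ref{dct}) gives $\EE\,Y_w\ge2-\gamma/2$ for a large fixed $b$. For this $b$, changing the density to $u_j$ changes $\EE\,Y_w$ by $O(2^{-j})$, uniformly in $F$. \qedd

We say that a state {\em clears level $j$} if its list contains no $u_j$-open site. It then clears all lower levels, and every state clears level $1$. In a state that clears level $j$, every $u_j$-open path adjacent to the cluster has been executed.

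\stat{Lemma 3.} {\em Given $\gamma>0$, for each large enough fixed $j$, w.o.p. every state $m\le n$ that clears level $j$ satisfies}
\begin{equation}\label{demand}
Q_m\le\gamma n\,,\qquad V_m\big(r_j^{1+\alpha/2}\big)\le D_m+aL_m+\gamma n\,.
\end{equation}

\pf The first bound holds because at most $3\cdot2^{-j}n+o(n)$ discovered weights lie in $(u_j,1/2]$. For the second, let $F$ be the discovered set of state $m$. Put $\Phi_m=\sum_{w\notin F}\EE\,Y_w$, with density $u_j$, $b=r_j$, and $F$ held fixed in the expectation. We claim that in all states that clear level $j$,
\begin{equation}\label{phi}
u_j\Phi_m\le aL_m+o(n)\,.
\end{equation}
In proving this, constants may depend on $j$. We have $\Phi_m\le CL_m$ and $|\Phi_{m+1}-\Phi_m|\le C$. Fix a small $\sigma>0$. We prove (\ref{phi}) up to an error $C\sigma n$, so we may assume $L_m\ge\sigma n$. Put $s=\lfloor\sigma^2n\rfloor$ and $m_0=m-s$, so that $m_0\ge0$ and $L_{m_0}\ge\sigma n/2$. The following estimates are conditional on the history up to $m_0$, and we take a union bound over $m_0$.

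In the next $s$ steps the list has length at most $(1+4\sigma)L_{m_0}$. So w.o.p. the clock advances by more than $\theta=(1-5\sigma)\eps s/L_{m_0}$, and $c\sigma^2\le\theta\le2\sigma$. In state $m_0$, count the undiscovered $u_j$-open sites $w$ for which $K_w$ is adjacent to a listed task with remaining delay at most $\theta$. The remaining delays are independent exponentials, so the mean of this count is
\[
u_j\sum_w\EE\big[1-e^{-\theta Y_w}\big]\ge(1-C\sigma)\,u_j\theta\,\Phi_{m_0}\,.
\]
The count is a function of $O(n)$ independent variables with bounded differences, so it is within $o(n)$ of its mean.

If state $m$ clears level $j$, all the counted sites are executed during these $s$ steps. There are $ps+o(n)$ priority steps. A random step picks a task that entered after $m_0$ with probability at most $C\sigma$. So the count is at most $(p+C\sigma)s+o(n)$. Dividing by $\theta$ proves (\ref{phi}).

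Now let $r=r_j/M_0$, with constants again independent of $j$. If $F$ has diameter at most $2r_j$, then (\ref{demand}) is trivial for large $n$. Otherwise Lemma 2 and (\ref{phi}) give, for large $j$,
\[
V_m(r)-D_m\le aL_m+C\gamma n\,,\qquad V_m(r)-V_m(r/2)\le Cr^{-\alpha}n\,.
\]
By (\ref{shell}), enlarging the radius to $r_j^{1+\alpha/2}$ adds at most $Cr_j^{-\alpha/2}n+o(n)$ sites. Since $\gamma$ is arbitrary, this proves (\ref{demand}). \qedd

We next relate the motion of the cluster to the levels that it clears. A clock interval of generation $j$ is an interval $[i2^{-j},(i+1)2^{-j})$. Given $m\le m'$, call it {\em active} if it contains the clock time of a state in $[m,m']$ that clears level $j$. Let $N_j(m,m')$ be the number of active intervals of generation $j$, and put
\begin{equation}\label{rho}
\rho(m,m')=\sum_{j\ge1}r_jN_j(m,m')\,.
\end{equation}
This quantity is subadditive in the range of states, and we set it to $0$ for an empty range. It will measure the distance traveled, up to logarithmic factors.

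The active intervals depend on the whole environment. We therefore use properties of the weights and delays that do not refer to the dynamics. Call $v$ {\em $j$-fast} if it is $u_j$-open or $\eta_v<2^{-j}$. Call it {\em $j$-passable} if it is $u_j$-open or $\eta_v\le M2^{-j}$, where $M$ is a large integer fixed below. A passable site that is not $u_j$-open is a {\em defect}. For a large integer $k$ we always write
\[
\Lambda=2^k,\qquad\ell=k^2,\qquad K=C_1\log k\,.
\]
A site $w$ is {\em $k$-regular} if the following hold for all $j$ with $r_j\le\Lambda/\ell^3$. All paths are taken inside $B(w,\Lambda^2)$, and (R1), (R2) are required for $j\ge2$ only.

(R1) No $j$-fast path has diameter $\ell r_j$ or more.

(R2) Tile the plane by squares of side $\ell^3r_j$. For $q\ge\ell$, no connected union of $q$ tiles containing $w$ contains the starting points of $q$ disjoint $j$-fast paths of diameter at least $Kr_j$.

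(R3) Every site $z\in B(w,\Lambda)$ is surrounded, within distance $\ell r_j$, by a $j$-passable circuit. Each site of this circuit is joined to $B(w,\ell r_j)$ by a $j$-passable path with at most $C_2(|z-w|/r_j+\ell)$ defects.

(R4) All delays in $B(w,\Lambda^2)$ are at most $\ell$.

\stat{Lemma 4.} {\em The constants $M,C_1,C_2$ can be chosen so that, for each large fixed $k$, w.o.p. at most $n/\Lambda$ sites within distance $\Lambda^2$ of $A_n$ fail to be $k$-regular.}

\pf We first show that a given site is irregular with probability at most $e^{-ck^2}$. Since there are at most $Ck$ values of $j$, a bound $\Lambda^Ce^{-c\ell}$ for each condition suffices. This is clear for (R4).

Put $\delta=2^{-j}$ and $r=r_j$. For $j\ge2$ the fast sites have density $1-(1/2+\delta)e^{-\delta}\le u_{j+2}$, so (a) and (c) give the bound for (R1). In (R2) there are at most $C^q$ choices of tiles, and they contain $q\ell^6$ squares of side $r$. By (c) and the van den Berg--Kesten inequality, the failure probability for a given $q$ is at most $(C\ell^6e^{-cK})^q$. This is at most $e^{-q}$ if $C_1$ is large.

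For (R3), note that (a) implies $r_j/r_{j-i}\ge c2^{i/2}$. If $M\ge2+2^{i+2}$ and $j\ge i+2$, the passable sites have density at least $1-u_{j-i}$. For the finitely many smaller $j$ their density tends to $1$ as $M\to\infty$. By (c), a rectangle of fixed shape and size proportional to $r$ therefore has a passable crossing with probability as close to $1$ as we wish, uniformly in $j$, once $M$ is large.

We bound the number of defects by counting four-arm sites, as is done in \cite{KMS}. Take a passable crossing $\Gamma$ of a longer and thinner concentric rectangle. Consider the self-avoiding paths between its endpoints that use only sites of $\Gamma$ and $u_j$-open sites within distance $2cr$ of $\Gamma$. Choose one with the fewest defects. For small $c$ it contains a crossing of the original rectangle. If $v$ is a defect of this crossing, the path provides two passable arms from $v$ to distance $cr$. On each side of these there is an arm that is closed at density $u_j$, since otherwise an open path would bypass $v$. By (a) and (d), the expected number of such defects is at most $Cr^2M\delta\,\pi_4(r)\le C'$. So, with probability close to $1$, there is a crossing with a bounded number of defects.

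Call $z\in r\mathbb Z^2$ good if the annulus $2r\le|v-z|\le2.4\,r$ contains a passable circuit around $z$ with at most $C''$ defects. Such a circuit can be built from finitely many crossings, so $z$ is good with probability close to $1$ for suitable $M$ and $C''$. The circuits of neighboring good points intersect. Goodness has finite range, so by \cite{LSS} the edges between good points dominate bond percolation on $r\mathbb Z^2$ with density $0.9$.

In that percolation, except with probability $Ce^{-c\ell}$, a given point is surrounded between distances $\ell r/8$ and $\ell r/4$ by a circuit of the infinite cluster. By \cite{AP}, the probability that two points $s$ grid steps apart are connected, but not by a path of at most $Cs$ edges, is at most $Ce^{-cs}$. We use this for all pairs in $B(w,2\Lambda)$ with $s\ge\ell$, and join closer pairs through a third point. Replacing each good point by its circuit gives (R3).

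Finally, tile the plane by squares of side $\Lambda^{10}$. For large $n$, the sites within $\Lambda^2$ of $A_n$ lie in a connected union of $q=\lceil Cn/\Lambda^{10}\rceil$ squares containing the origin. There are at most $C^q$ such unions, each with at most $Cn\Lambda^{10}$ sites. Split the lattice into $C\Lambda^4$ classes, within each of which the regularity events are independent. If more than $n/\Lambda$ of the sites are irregular, some class contains $s=\lceil cn/\Lambda^5\rceil$ of them. This has probability at most $C^q\Lambda^4(C\Lambda^{15}e^{-ck^2})^s\le e^{-s}$. \qedd

The next lemma is deterministic.

\stat{Lemma 5.} {\em Given $c_0>0$ there are constants $C_3,c_3>0$ such that the following hold for large $k$, with
\[
H_k=C_3\Lambda\log k\,,\qquad h_k=c_3\Lambda/k\,.
\]
(i) Suppose that $\rho(m,n)\le\Lambda$ and that no state in $[m,n]$ clears a level with $r_j>\Lambda/\ell^4$. Then every $k$-regular site of $A_n$ is within distance $H_k$ of $A_m$.

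\noindent (ii) Suppose that $r_j\le\Lambda/\ell^4$, that $r_jN_j(m,m')\ge c_0\Lambda/k$, and that $A_m$ has diameter above $\Lambda$. Then every $k$-regular site within $h_k$ of $A_m$ is within $\ell r_j$ of $A_{m'}$. If also $r_j\le\Lambda^{1/4}$, every such site belongs to $A_{m'}$.}

\pf (i) The clock time of each step in $(m,n]$ lies in a maximal inactive interval $I$, of some generation $j(I)\ge2$. These intervals are disjoint and their parents are active. So $\sum_Ir_{j(I)}\le C\Lambda$, and each $r_{j(I)}$ is at most $C\Lambda/\ell^4$.

From a regular site $w\in A_n$, go back to the site whose execution discovered it, and repeat until $A_m$ is reached. This path is self-avoiding. Its sites executed in one interval $I$ are consecutive, and all but the earliest are $j(I)$-fast. Indeed, a task that enters and is executed by a random step within $I$ has delay less than $|I|$. A priority step in $I$ starts from a state with the same clock time, which does not clear level $j(I)$. So each $I$ contributes a fast path, of diameter $d_I\ge0$, and a displacement of at most $d_I+2$.

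Suppose that $\sum_I(d_I+2)>H_k$. Starting from $w$, keep the pieces until the sum first exceeds $H_k$. By (R1) each kept piece has $d_I<\ell r_{j(I)}$, and the kept sum is at most $2H_k$. Fix $j$. The polygonal line through the starting points of the kept pieces is covered by a connected union of $q$ tiles of side $\ell^3r_j$, with $\ell\le q\le CH_k/(\ell^3r_j)+\ell$. By (R2), the pieces of generation $j$ with $d_I\ge Kr_j$ have total diameter at most $q\ell r_j\le CH_k/\ell^2$. Summed over the at most $Ck$ generations, this is less than $H_k/2$. The rest of the sum is at most $(K+2)C\Lambda$, which is less than $H_k/2$ for large $C_3$. This is a contradiction.

(ii) Let $w$ be regular and $z\in A_m\cap B(w,h_k)$. Since $A_m$ is connected, it meets the circuit around $z$ given by (R3). So a passable path with at most $q=C_2(h_k/r_j+\ell)$ defects leads from $A_m$ to $B(w,\ell r_j)$. In a state that clears level $j$, the first unexecuted site of this path is listed, hence is a defect. It is executed within clock time $M2^{-j}$. So the whole path has been executed after $(M+2)(q+1)$ active intervals. For small $c_3$ and large $k$ this number is at most $N_j(m,m')/2$.

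If $r_j\le\Lambda^{1/4}$, then by (a) the remaining active intervals span a clock time of at least $c\Lambda/(kr_j^2)\ge c\Lambda^{1/2}/k$. By (R4), a clock time $2\ell^2r_j$ suffices to execute a shortest path from the cluster to $w$. For large $k$ this is smaller. \qedd

The two distances in Lemma 5 differ by a factor of order $k\log k$. This loss is acceptable because $\sum_k1/(k\log k)$ diverges.

\stat{Proposition.} {\em Fix $\gamma>0$, $h\ge1$ and $j_0$. W.o.p. either $V_n(h)\le(1+\gamma)n$, or some state $m\le n$ clears level $j_0$ and satisfies}
\begin{equation}\label{key}
Q_m\le\gamma n\,,\qquad V_n(h)\le D_m+aL_m+\gamma n\,.
\end{equation}

\pf We may assume that $\gamma$ is small, and it suffices to obtain errors $C\gamma n$. Choose $k_1$ large in terms of $\gamma,h,j_0$, and then $k_2$ large in terms of $k_1$; neither depends on $n$. We work on the event that Lemma 4 holds for $k_1\le k\le k_2$, and that Lemma 3 holds for the finitely many $j$ with $2^{k_1/4}\le r_j\le2^{k_2}$. For these $k$, whenever Lemma 5(i) applies to $[m,n]$,
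\begin{equation}\label{outer}
V_n(h)\le V_m(H_k+h)+Ch^2n/\Lambda\le V_m(2H_k-1)+\gamma n\,.
\end{equation}
Let $m_k$ be the least $m\in[0,n+1]$ with $\rho(m,n)\le2^k$. It is non-increasing in $k$. Call a state {\em $k$-high} if it clears a level with $r_j>\Lambda/\ell^4$.

Suppose first that, for some $k\in[k_1,k_2]$, a state in $[m_k-1,n]$ is $k$-high. Let $m$ be the last one. Then $V_n(h)\le V_m(2H_k)+\gamma n$. This is trivial if $m=n$, and otherwise follows from (\ref{outer}) applied to $[m+1,n]$. State $m$ clears the least level $j$ with $r_j>\Lambda/\ell^4$. Since $2H_k\le r_j^{1+\alpha/2}$, Lemma 3 gives (\ref{key}).

Suppose now that there is no such $k$. One state that is not $k$-high adds at most $Ck\Lambda/\ell^4$ to $\rho$. So $m_k\le n$, and (\ref{outer}) holds with $m=m_k$. In particular $V_{m_k}(2H_k)\ge n/2$, so for large $n$ we have $m_k\ge1$ and $A_{m_k}$ has diameter above $\Lambda$. By minimality, $\rho(m_k,n)\ge\Lambda-Ck\Lambda/\ell^4$. For $k_1<k\le k_2$, subadditivity then gives
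\[
\rho(m_k,m_{k-1}-1)\ge\Lambda/4\,.
\]
At most $Ck$ levels contribute to this sum. One of them, $j=j(k)$, therefore has $r_jN_j(m_k,m_{k-1}-1)\ge c_0\Lambda/k$, and this fixes $c_0$. Let $m_k'$ be the last state before $m_{k-1}$ that clears level $j$. Lemmas 4 and 5(ii) yield
\begin{equation}\label{inner}
V_{m_k}(h_k)\le V_{m_k'}(\ell r_j)+2^{-k}n\le V_{m_{k-1}}(h_{k-1}/2)+2^{-k}n\,,
\end{equation}
where we used $\ell r_j\le\Lambda/\ell^3\le h_{k-1}/2$.

Put $Z_k=V_{m_k}(h_k)-V_{m_k}(h_k/2)$. The inequalities (\ref{inner}) telescope to
\[
\sum_{k_1<k\le k_2}Z_k\le V_n(h_{k_1})+n\le C4^{k_1}n\,.
\]
We choose $k_2$ so that $\gamma\sum_{k_1<k\le k_2}1/(k\log k)>C4^{k_1}$. Then some $k$ has $Z_k\le\gamma n/(k\log k)$. For this $k$, (\ref{outer}) and (\ref{shell}) give
\[
V_n(h)\le V_{m_k}(h_k)+C(k\log k)Z_k+CH_k^2+\gamma n\le V_{m_k}(h_k)+C\gamma n\,.
\]
If $r_j\le\Lambda^{1/4}$, the last part of Lemma 5(ii) gives $V_{m_k}(h_k)\le n+1+n/\Lambda$, which is the first alternative. Otherwise $\ell r_j\le r_j^{1+\alpha/2}$. The first inequality of (\ref{inner}) and Lemma 3 then give (\ref{key}) with $m=m_k'$. \qedd

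We can now prove the upper bounds of Theorem 1. Apply the Proposition with $h=1$. In the first alternative $Q_n\le L_n\le\gamma n$. In the second, put $\Delta=D_n-D_m$. Then $\Delta\le aL_m+\gamma n$ and $L_m=L_n+(n-m)-\Delta$, so that $\Delta\le p(L_n+n-m)+\gamma n$. We insert this in (\ref{bal}) and drop the negative terms. Since $\gamma$ is arbitrary, in both cases
\begin{equation}\label{Q}
Q_n\le\frac p2\,L_n+o(n)\,.
\end{equation}
Next, (\ref{bal}) can be rewritten as
\[
L_n-2Q_n=L_m-2Q_m+(2p-1)(n-m)+\eps\sum_{s=m}^{n-1}\frac{2Q_s}{L_s}+o(n)\,.
\]
Take for $m$ the last state up to $n$ with $L_m\le\gamma n$. Each later state $s$ has $L_s>\gamma n$, hence $s\ge\gamma n/3$ for large $n$, and (\ref{Q}) gives $2Q_s/L_s\le p+o(1)$. The left side is at least $\eps L_n-o(n)$, again by (\ref{Q}). Since $2p-1+\eps p=p-\eps^2$, we obtain $\eps L_n\le\gamma n+(p-\eps^2)_+n+o(n)$. Together with $L_n\le2n+6$ this gives
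\begin{equation}\label{L}
L_n\le\beta_+n+o(n)\,,
\end{equation}
and the Borel--Cantelli lemma completes the proof of (\ref{main}).

A listed task is executed at step $s+1$ with conditional probability at least $\eps/L_s$. So for $\beta>\beta_+$, $0<\theta<1$ and large $\tau$,
\[
\PP(\tau_i>\tau)\le\PP\big(L_s>\beta s\hbox{ for some }s\in[\tau^\theta,\tau]\big)+\prod_{\tau^\theta\le s<\tau}\Big(1-\frac{\eps}{\beta s}\Big)\,.
\]
By (\ref{L}) the first term decays faster than every power. The second is $O(\tau^{-(1-\theta)\eps/\beta})$. Letting $\theta\to0$ and $\beta\to\beta_+$ gives the upper bound in (\ref{tail}), and also the statement for $p\le p_0$.

For the last statement of Theorem 1, fix $u<1/2$. Reveal each $u$-open cluster and its boundary as soon as it meets the list, and let $W_t$ count the unexecuted sites of the revealed clusters. While $W_t>0$, a priority step lowers $W_t$ by one. Any other step raises it by at most the total size of the unrevealed clusters next to the executed site. Conditionally on what has been revealed, this size is dominated by a variable $\xi$ with an exponential tail, whose law depends only on $u$. If $p$ is so close to $1$ that $\eps\,\EE\xi<p$, the drift is negative and $W_n=o(n)$. All but $o(n)$ of the discovered $u$-open sites are then executed, so $uD_n\le n+o(n)$. Thus (\ref{L}) holds with $1/u-1$ in place of $\beta_+$, and $u$ can be taken arbitrarily close to $1/2$. Theorem 1 is proved.

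Theorem 2(ii) follows from the Proposition, because $D_m+aL_m=m+1+L_m/\eps$ and $L_m\le2m+6$. For (i), we saw that for each $y>1/2$ the list eventually always contains a $y$-open site, so the upper limit is at most $1/2$. If $p>1/2$, take $h=1$ and $\gamma<2p-1$ in the Proposition. By (\ref{main}) the first alternative fails for all large $n$, and (\ref{key}) forces $m\ge cn$. Hence every level $j_0$ is cleared infinitely often. Each time, the next step is a priority step with probability $p$, and it then executes a weight above $u_{j_0}$. This happens infinitely often, which proves (i).

In conclusion, on the triangular lattice the Barab\'asi rule has a whole phase of heavy-tailed waiting times, where the line has the single point $p=1$. The reason is visible in Eq.~(\ref{bal}). Only half of the discovered tasks lie below the percolation threshold, so priority steps with frequency $p>1/2$ must discover more tasks than are executed, and the growing list dilutes the random steps. For $p\le p_0$ we have shown that no such growth can be sustained. We have not determined the behavior for $p_0<p\le1/2$, nor proved that it is monotone in $p$. We conjecture that the transition is at $p=1/2$, with $L_t/t\to(2p-1)_+$ and tail exponent $(1-p)/(2p-1)$ above it. By the computation above, this would follow if Eq.~(\ref{Q}) could be improved to $Q_n=o(n)$.

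\end{document}
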